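# Short proofs for speed scaling with memory and cache

Claude

*Autonomous unpublished manuscript*

**Abstract** In speed scaling with memory operations, a job needs a fixed amount of memory time in addition to its computation, unless it is placed in a cache of limited size. We give a short, self-contained proof of the theorem of Wu, Li, Wang, Huang and Chen (2018) that, without a cache, a minimum-energy preemptive schedule on one processor can be computed in $O(n^2\log n)$ time. It holds for every convex nonnegative power function $P$ with $P(0)=0$. The proof uses one greedy allocation per recursive call and a tangent-line lower bound, and it needs no structural facts about optimal schedules. We also give short proofs of their three results with a cache. For $P(s)=s^2$ the decision problem is NP-complete. For agreeable jobs with equal memory times, an optimal schedule can be computed in $O(n^4)$ time. For $P(s)=s^\alpha$, $\alpha\ge1$, and memory accelerated by a factor $g>1$, we obtain the approximation ratio $(\frac{g}{g-1})^{\alpha-1}$, which improves their ratio $(2\alpha\frac{g}{g-1})^\alpha/2$.

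**Keywords** Speed scaling · Energy efficiency · Scheduling · Memory operation time · Convexity

## 1 Introduction

A processor with dynamic voltage scaling can save energy by running slowly when deadlines allow it. Yao et al. (1995) formulated this as a scheduling problem with a convex power function, and solved it by repeatedly removing an interval of maximum density. Li and Yao (2005) showed how to separate the jobs whose optimal speed is above a given value from those below it. Li et al. (2006) applied this separation recursively at the average speed and obtained an $O(n^2\log n)$ algorithm, which Li et al. (2014) accelerated to $O(n^2)$. Shioura et al. (2017) reached $O(n^2)$ for job-dependent energy functions, using convex optimization under submodular constraints.

Memory accesses do not become faster with the processor (Seth et al. 2003). Wu et al. (2018) therefore studied two further models. In the *non-cache model*, each job also needs a fixed memory time. In the *with-cache model*, the scheduler may exempt a given number of jobs from this requirement.

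Wu et al. do not single out one main theorem. We take it to be their $O(n^2\log n)$ bound for the non-cache model, which contains the $O(n^3)$ bound of their Theorem 1. We also prove the other three results announced in their abstract. Their auxiliary algorithm for discrete speeds is not treated. The simplifications are as follows.

1. **Non-cache model (Theorem 1).** The original proof describes an optimal schedule through exchange arguments involving virtual speeds, peak blocks and tight times. It then imports the partition theorem of Li and Yao, using a forward and a reversed schedule. We argue only about the output of the algorithm. One forward pass gives the partition, two counting inequalities show that the output speeds are sorted, and tangent lines show that the output is optimal. No exchange argument, submodular optimization or other outside result is needed.

2. **NP-completeness (Theorem 2; their Theorem 5).** The original reduction uses square roots and a version of Partition with prescribed cardinality. Ours uses scaled copies of one integer gadget and is verified by completing a square.

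3. **Agreeable jobs with equal memory times (Theorem 3; their Theorem 7).** Indexing by jobs instead of times removes the case analysis on types of endpoints. We also give an explicit feasibility test for a block.

4. **Accelerated memory (Theorem 4; their Theorem 8).** Interleaving two schedules replaces the competitive analysis of the average rate heuristic and gives a better ratio. Like Wu et al., we choose the uncached jobs with the algorithm of Baptiste (1999).

Several ingredients are borrowed. The recursion in Sect. 3 is that of Li et al. (2006), as adapted by Wu et al., and is a form of the decomposition method of Fujishige (1980). What we contribute there is the analysis. The job-by-job greedy allocation appears in Li et al. (2014), and Lemma 1 adapts the classical busy-interval argument for earliest-deadline-first scheduling (see Horn 1974). The tangent bound is an elementary form of the convex programming argument of Bansal et al. (2007). In Sect. 4 we keep two ideas of Wu et al., namely one long job in the reduction and cutting a schedule at tight times. Our description of agreeable schedules is related to the shortest-path view of Gaujal et al. (2005).

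Section 2 fixes the notation. Section 3 treats the non-cache model, Sect. 4 treats the with-cache model, and Sect. 5 concludes.

## 2 Formulation

An instance is a set $\mathcal J$ of $n$ jobs $(r_j,d_j,w_j,c_j)$. Job $j$ has a nonempty *window* $I_j=[r_j,d_j)$, a workload $w_j\ge0$ and a memory time $c_j\ge0$. At each time $t$ the processor is idle, performs the memory operation of one job, or computes one job at a finite speed $s(t)\ge 0$. In the first two cases $s(t)=0$. Both kinds of operation may be preempted and may be done in either order. The energy is $\int P(s(t))\,dt$, where $P:[0,\infty)\to[0,\infty)$ is convex and $P(0)=0$. In particular, $P$ is nondecreasing.

In the *non-cache model*, a schedule is feasible if every job $j$ receives, within $I_j$, at least $w_j$ work and at least $c_j$ memory time. In the *with-cache model*, the schedule also selects $N$ jobs for the cache, and these need no memory time. The other $K=n-N$ jobs are *evicted*. The model is *uniform* if all $c_j$ equal one value $c$. In the *$g$-speed* model, an evicted job needs only $c_j/g$ memory time. Jobs are *agreeable* if they can be numbered so that both $r_j$ and $d_j$ are nondecreasing.

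The release times and deadlines cut the time horizon into at most $2n-1$ half-open intervals, which we call *cells*. Every window is a union of cells. We write $|T|$ for the length of a time set $T$, and $w(X)=\sum_{j\in X}w_j$ for a job set $X$, with the same convention for other job data. Running times count arithmetic operations and comparisons, and in Sect. 4.1 also evaluations of $P$.

## 3 Non-cache model

We first show how a failed greedy allocation splits an instance in two. We then apply the split recursively and prove that the result is optimal.

### 3.1 Partition

Let $J\subseteq\mathcal J$, let $T$ be a union of cells, and let each $j\in J$ demand $p_j\ge0$ units of time. The *greedy allocation* serves the jobs in order of deadline and gives job $j$ the earliest $p_j$ units of free time in $I_j\cap T$. If less is available, $j$ takes all of it and is called *short*.

**Lemma 1** *If some job is short, there is a union of cells $U\subseteq T$ such that, for $X=\{j\in J: I_j\cap T\subseteq U\}$:*

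(a) *all of $U$ is allocated to jobs of $X$, and $|U|<p(X)$;*

(b) *every job of $J\setminus X$ receives its whole demand within $T\setminus U$.*

*The allocation, $U$ and $X$ can be computed in $O(n\log n)$ time.*

*Proof* Consider the moment just after a short job $j$ is served. Let $a_j$ be the smallest cell endpoint for which $U_j=T\cap[a_j,d_j)$ contains no free time. Then $a_j\le r_j$.

Suppose job $i$ holds a time $t\in U_j$. It has already been served, so $d_i\le d_j$. It left no free time in $T\cap[r_i,t)$, so $T\cap[r_i,d_j)$ contains no free time, and $a_j\le r_i$. Hence $I_i\cap T\subseteq U_j$.

Let $U$ be the union of the sets $U_j$. Then $X$ contains every short job and every job that holds time in $U$. This gives (b). It also gives (a), because $U$ is fully allocated and some job of $X$ is short.

For the running time, note that each cell is filled from left to right. Keep the cells of $T$ that are not yet full in a balanced search tree. Each allocation step fills a cell or ends a job's turn, so there are $O(n)$ steps. Each $a_j$ is found by one predecessor search. We then obtain $U$ by sorting the intervals $[a_j,d_j)$, and $X$ from prefix counts of the cells of $T\setminus U$. □

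### 3.2 Optimal continuous voltage schedule

Suppose first that all workloads are zero. Run the greedy allocation on $\bigcup_jI_j$ with $p_j=c_j$. It either gives a schedule of zero energy, or gives $|U|<c(X)$ by Lemma 1, which proves infeasibility.

From now on assume $w(\mathcal J)>0$. We call the following procedure with $J=\mathcal J$ and $T=\bigcup_jI_j$.

**Algorithm 1** Solve$(J,T)$

1. If $|T|\le c(J)$, stop the whole computation and report infeasibility.
2. Put $s=w(J)/(|T|-c(J))$ and $p_j=c_j+w_j/s$, where $0/0=0$. Run the greedy allocation.
3. If no job is short, output the *group* $(J,T,s)$. In its allocated time, each job performs its memory operation and computes at speed $s$.
4. Otherwise take $U$ and $X$ from Lemma 1. Call Solve$(X,U)$ and then Solve$(J\setminus X,T\setminus U)$.

**Lemma 2** *Algorithm 1 runs in $O(n^2\log n)$ time, and it produces a feasible schedule if one exists.*

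*Proof* In every call, the windows of $J$ cover $T$. Indeed, the first subcall inherits this property by Lemma 1(a), and the second by the definition of $X$. In Step 4 we have $p(J)\le|T|$ and $|U|<p(X)$, so

$$|T\setminus U|>p(J\setminus X)\ge c(J\setminus X).\tag{1}$$

Thus $T\setminus U$ is nonempty, and hence so is $J\setminus X$. The set $X$ contains a short job. Every split is therefore proper, and there are at most $2n-1$ calls, each taking $O(n\log n)$ time.

Call $(J,T)$ *good* if $J$ can be scheduled within $T$ and $|T|>c(J)$. Positive work takes positive time, so the first condition implies the second when $w(J)>0$. In particular, the initial call on a feasible instance is good.

Suppose a good call splits. Its second subcall is good by Lemma 1(b) and (1). Any schedule of $J$ within $T$ places $X$ within $U$. Hence $c(X)\le|U|<p(X)$, so $w(X)>0$ and the first subcall is good too. Step 1 therefore never stops the computation, and the groups together form a feasible schedule. □

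**Lemma 3** *Suppose Solve$(J,T)$ does not report infeasibility, and outputs the groups $(G_1,T_1,s_1),\dots,(G_m,T_m,s_m)$ in this order. Then the $G_k$ partition $J$, the $T_k$ partition $T$, and*

(P1) *$I_j\cap T\subseteq T_1\cup\dots\cup T_k$ for every $j\in G_k$;*

(P2) *$s_1\ge s_2\ge\dots\ge s_m$.*

*Proof* We use induction on the recursion, the case $m=1$ being trivial. The partition claims and (P1) follow from those for the two subcalls, since $I_j\cap T\subseteq U$ for $j\in X$ and the groups in $U$ come first.

For (P2), let $G_k$ be the last group of the first subcall. It suffices to show $s_k\ge s\ge s_{k+1}$, where $s$ is the speed of the present call. Note that $s>0$, since $c(X)<|U|<p(X)$.

Consider the greedy allocation of the present call. By Lemma 1(a), the jobs of $X$ fill $T_k$, and by (P1) only those of $G_k$ can use it. By Lemma 1(b) and (P1), the jobs of $G_{k+1}$ receive their whole demand within $T_{k+1}$. Therefore

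$$|T_k|\le c(G_k)+\frac{w(G_k)}s,\qquad |T_{k+1}|\ge c(G_{k+1})+\frac{w(G_{k+1})}s .$$

By the formula in Step 2, these inequalities say that $s_k\ge s$ and $s_{k+1}\le s$. □

**Theorem 1** *For every convex nonnegative $P$ with $P(0)=0$, one can compute an optimal schedule for the non-cache model, or establish infeasibility, in $O(n^2\log n)$ time.*

*Proof* By Lemma 2, only optimality remains to be shown. Put $x_k=|T_k|-c(G_k)$. Then $w(G_k)=s_kx_k$, and the computed schedule has energy $\sum_kx_kP(s_k)$.

Take any feasible schedule. Let $E$ be its energy and $y_k$ the time it spends computing jobs of $G_k$. By (P1), all computation and memory time of $G_1\cup\dots\cup G_k$ lies in $T_1\cup\dots\cup T_k$. Hence

$$D_k:=\sum_{l\le k}(x_l-y_l)\ge0\qquad(1\le k\le m).$$

Let $\lambda_k\ge0$ be the right derivative of $P$ at $s_k$, and put $\mu_k=\lambda_ks_k-P(s_k)$. By convexity,

$$P(v)\ge\lambda_kv-\mu_k\qquad\text{for all }v\ge0.\tag{2}$$

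Taking $v=0$ gives $\mu_k\ge0$. By (P2) we have $\lambda_k\ge\lambda_{k+1}$, so taking $v=s_{k+1}$ gives $\mu_k\ge\mu_{k+1}$. Set $\mu_{m+1}=0$. Integrate (2) over the time spent computing $G_k$, add over $k$, and sum by parts:

$$E\ge\sum_k(\lambda_ks_kx_k-\mu_ky_k)=\sum_kx_kP(s_k)+\sum_k(\mu_k-\mu_{k+1})D_k\ge\sum_kx_kP(s_k).$$

So the computed schedule is optimal. □

## 4 With-cache model

We begin with the complexity of the general problem. We then solve the uniform agreeable case, and finally consider accelerated memory.

**Theorem 2** *For $P(s)=s^2$ and rational input, it is NP-complete to decide whether the with-cache model has a feasible schedule within a given energy bound.*

*Proof* The set of cached jobs is a certificate, checked by Theorem 1. The numbers in each call of Algorithm 1 are formed directly from the input data and have polynomial size.

For hardness we reduce from Partition, which is NP-complete (Karp 1972): given positive integers $u_1,\dots,u_m$ with even sum $2B$, decide whether some subset has sum $B$. Cut $[0,10B)$ into segments of lengths $5u_1,\dots,5u_m$. In segment $i$, with time measured from its start, place the two jobs

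$$L_i=(0,\,3u_i,\,2u_i,\,2u_i),\qquad R_i=(2u_i,\,5u_i,\,0,\,3u_i).$$

Add one long job $(0,10B,2B,0)$. The total workload is $6B$. Let $N=m$, and let the energy bound be $8B$.

Suppose $\sum_{i\in S}u_i=B$. For $i\in S$, cache $R_i$. Perform the memory operation of $L_i$ in $[0,2u_i)$, compute $L_i$ at speed 2 in $[2u_i,3u_i)$, and compute the long job at speed 1 in $[3u_i,5u_i)$. For $i\notin S$, cache $L_i$, compute it at speed 1 in $[0,2u_i)$, and give the rest of the segment to the memory operation of $R_i$. This schedule is feasible and has energy $6B+2B=8B$.

Conversely, take a feasible schedule with energy $E\le8B$. If both $L_i$ and $R_i$ were evicted, their memory operations would fill segment $i$ and leave no time to compute $L_i$. Since $N=m$, exactly one job of each pair is evicted. We have

$$E=\int_0^{10B}(s-1)^2\,dt+2\int_0^{10B}s\,dt-10B.\tag{3}$$

Segment $i$ contributes at least $3u_i$ to the first integral:

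- If $R_i$ is evicted, its memory time contributes $3u_i$. Equality requires $s=1$ almost everywhere in $[0,2u_i)$. The work done in the segment is then $2u_i$.
- If $L_i$ is evicted, $2u_i$ units of its memory time contribute $2u_i$. The other $u_i$ units of its window carry work at least $2u_i$, so they contribute at least $u_i$ by the Cauchy–Schwarz inequality. Equality requires this work to be exactly $2u_i$, and $s=1$ almost everywhere in $[3u_i,5u_i)$. The work done in the segment is then $4u_i$.

Now (3) gives $E\ge6B+12B-10B=8B$, so equality holds throughout. Let $S$ be the set of indices $i$ with $L_i$ evicted. Counting work gives $6B=4B+2\sum_{i\in S}u_i$, that is, $\sum_{i\in S}u_i=B$. □

### 4.1 Uniform with-cache model with agreeable jobs

Number the jobs so that $r_j$ and $d_j$ are nondecreasing. Delete from the time axis all time that lies in no window, so that $r_{j+1}\le d_j$. Put $d_0=r_1$ and $r_{n+1}=d_n$.

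Define $\varphi(w,x)=xP(w/x)$ for $x>0$, with $\varphi(0,0)=0$ and $\varphi(w,0)=\infty$ for $w>0$. This function is convex and nonincreasing in $x$. By Jensen's inequality it is the least energy that performs work $w$ in time $x$. In particular,

$$\sum_q\varphi(w_q,x_q)\ge\varphi\Big(\sum_qw_q,\sum_qx_q\Big).\tag{4}$$

A *plan* consists of eviction indicators $e_j\in\{0,1\}$ with sum $K$ and computation times $x_j\ge0$, such that the times $t_j=r_1+\sum_{q\le j}(ce_q+x_q)$ satisfy

$$r_{j+1}\le t_j\le d_j\qquad(0\le j\le n).\tag{5}$$

Its cost is $\sum_j\varphi(w_j,x_j)$. A plan of finite cost gives a feasible schedule with that energy, in which job $j$ occupies $[t_{j-1},t_j)$.

Index $j$ is *tight* if $t_j\in\{r_{j+1},d_j\}$. Thus $0$ and $n$ are always tight. For a block of jobs $i+1,\dots,j$ with total workload $W_{ij}$, put $\theta_q=w_q/W_{ij}$, or $\theta_q=1/(j-i)$ if $W_{ij}=0$. The block is *even* if $x_q=\theta_qx$ for all its jobs, where $x$ is its total computation time. An even block costs $\varphi(W_{ij},x)$, which attains the bound (4).

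**Lemma 4** *For every feasible schedule there is a plan, of cost at most its energy, in which the block between any two consecutive tight indices is even.*

*Proof* Let the schedule have eviction indicators $e_j$ and computation times $y_j$. Put $t_0=r_1$ and $t_j=\max\{t_{j-1}+ce_j+y_j,\ r_{j+1}\}$. Either $t_j=r_{j+1}\le d_j$, or $t_j=r_i+\sum_{q=i}^j(ce_q+y_q)$ for some $i\le j$. In the latter case $t_j\le d_j$ as well, because the schedule serves jobs $i,\dots,j$ within $[r_i,d_j)$. So the numbers $x_j=t_j-t_{j-1}-ce_j\ge y_j$ define a plan whose cost is at most the energy.

Among all plans whose cost is at most the energy, choose one with the most tight indices. Between two consecutive tight indices, move the vector of computation times along a straight line to the even vector with the same sum. The cost is convex along this line and, by (4), smallest at its end, so it never exceeds its initial value. A constraint (5) cannot fail before a new index becomes tight, and our choice of plan excludes that. Hence each block in turn can be made even. □

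**Theorem 3** *For agreeable jobs in the uniform with-cache model, and every convex nonnegative $P$ with $P(0)=0$, one can compute an optimal schedule, or establish infeasibility, in $O(n^4)$ time.*

*Proof* Let $0\le i<j\le n$, $t\in\{r_{i+1},d_i\}$, $t'\in\{r_{j+1},d_j\}$ and $0\le h\le K$. Call $(i,t,j,t',h)$ *admissible* if jobs $i+1,\dots,j$ can form an even block from $t$ to $t'$ with $h$ evictions. Explicitly, this means that $x=t'-t-hc\ge0$ and that there are integers $0=h_i,h_{i+1},\dots,h_j=h$ with increments in $\{0,1\}$ such that

$$r_{q+1}\le t+ch_q+(\theta_{i+1}+\dots+\theta_q)x\le d_q\qquad(i<q\le j).\tag{6}$$

To test this, scan $q$ upwards and maintain the set of values of $h_q$ attainable under the constraints so far. This set is an interval of integers. At each step, raise its upper end by one and then remove from both ends the values that violate (6). Reject if the interval becomes empty, and accept if the last interval contains $h$. Each step adds only one value, so the test takes $O(n)$ time. Tracing back gives the evicted jobs. All $O(n^3)$ tuples are thus tested in $O(n^4)$ time.

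Put $F(0,r_1,0)=0$ and $F(0,r_1,k)=\infty$ for $k>0$. For $j\ge1$ and $0\le k\le K$, let

$$F(j,t',k)=\min\big\{F(i,t,k-h)+\varphi(W_{ij},\,t'-t-hc)\big\},$$

where the minimum is over the admissible tuples $(i,t,j,t',h)$ with $h\le k$, and $\min\emptyset=\infty$.

Then $F(n,d_n,K)$ is the least cost of a chain of admissible blocks that covers all jobs and has $K$ evictions. Every such chain is a plan, and by Lemma 4 every feasible schedule costs at least as much as some chain. So $F(n,d_n,K)$ is the optimal energy, and it is infinite exactly when the instance is infeasible. There are $O(n^2)$ entries, each a minimum of $O(n^2)$ terms. The minimizing choices give the schedule. □

### 4.2 Approximation algorithm for general jobs with resource augmentation

We use the following result of Baptiste (1999). Given $n$ jobs with release times, deadlines and fixed processing times on one preemptive machine, a largest subset that can be completed on time can be found in $O(n^4)$ time.

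**Algorithm 2** Scheduling with $g$-speed memory

1. Apply Baptiste's algorithm with processing times $c_j$. If it returns fewer than $K$ jobs, report infeasibility. Otherwise let $M$ consist of any $K$ of them.
2. Evict $M$. Apply Theorem 1 with memory times $c_j/g$ for $j\in M$ and $0$ for the other jobs, and return its answer.

**Theorem 4** *Let $P(s)=s^\alpha$ with $\alpha\ge1$, and let $g>1$. In $O(n^4)$ time, Algorithm 2 either correctly reports that the 1-speed instance is infeasible, or returns a feasible $g$-speed schedule. If the 1-speed instance is feasible, the energy of this schedule is at most $(\frac g{g-1})^{\alpha-1}$ times the 1-speed optimum.*

*Proof* The running time and the feasibility of a returned schedule follow from Baptiste's result and Theorem 1. Let $S$ be any feasible 1-speed schedule, with energy $E$. It completes the memory operations of $K$ jobs, so Step 1 finds a set $M$. Let $A$ be a 1-speed schedule of the memory operations of $M$ alone, and put $\gamma=g/(g-1)$.

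Divide each cell, of length $\ell$ say, into two parts of lengths $\ell/g$ and $\ell/\gamma$. In the first part, replay what $A$ does in this cell, compressed by the factor $g$. In the second, replay the computation that $S$ does in this cell, compressed by the factor $\gamma$ and at $\gamma$ times the speed.

No operation leaves its cell, so all windows are respected. Every job receives its work, and every $j\in M$ receives memory time $c_j/g$. Hence the instance of Step 2 has a feasible schedule of energy $\gamma^\alpha E/\gamma=\gamma^{\alpha-1}E$. By Theorem 1, Step 2 returns a schedule that costs no more. □

Since $\gamma^{\alpha-1}<(2\alpha\gamma)^\alpha/2$ for all $\alpha\ge1$, this implies Theorem 8 of Wu et al. (2018).

## 5 Conclusion

We have reproved the four principal results of Wu et al. (2018), with a better ratio in the last. For the non-cache model, the greedy allocation that splits an instance also shows that the resulting speeds are sorted, and this is enough for optimality under every convex nonnegative power function with $P(0)=0$. The ratio in Theorem 4 tends to 1 as $g$ grows. For $\alpha>1$ it is unbounded as $g\to1$, so it does not answer their question about approximation without resource augmentation.

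## References

Bansal, N., Kimbrel, T., & Pruhs, K. (2007). Speed scaling to manage energy and temperature. *Journal of the ACM*, *54*(1), Article 3.

Baptiste, P. (1999). An $O(n^4)$ algorithm for preemptive scheduling of a single machine to minimize the number of late jobs. *Operations Research Letters*, *24*(4), 175–180.

Fujishige, S. (1980). Lexicographically optimal base of a polymatroid with respect to a weight vector. *Mathematics of Operations Research*, *5*(2), 186–196.

Gaujal, B., Navet, N., & Walsh, C. (2005). Shortest-path algorithms for real-time scheduling of FIFO tasks with minimal energy use. *ACM Transactions on Embedded Computing Systems*, *4*(4), 907–933.

Horn, W. A. (1974). Some simple scheduling algorithms. *Naval Research Logistics Quarterly*, *21*(1), 177–185.

Karp, R. M. (1972). Reducibility among combinatorial problems. In *Complexity of computer computations* (pp. 85–103). Plenum.

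Li, M., & Yao, F. F. (2005). An efficient algorithm for computing optimal discrete voltage schedules. *SIAM Journal on Computing*, *35*(3), 658–671.

Li, M., Yao, A. C., & Yao, F. F. (2006). Discrete and continuous min-energy schedules for variable voltage processors. *Proceedings of the National Academy of Sciences*, *103*(11), 3983–3987.

Li, M., Yao, F. F., & Yuan, H. (2014). An $O(n^2)$ algorithm for computing optimal continuous voltage schedules. arXiv:1408.5995.

Seth, K., Anantaraman, A., Mueller, F., & Rotenberg, E. (2003). FAST: Frequency-aware static timing analysis. In *Proceedings of the 24th IEEE real-time systems symposium* (pp. 40–51).

Shioura, A., Shakhlevich, N. V., & Strusevich, V. A. (2017). Machine speed scaling by adapting methods for convex optimization with submodular constraints. *INFORMS Journal on Computing*, *29*(4), 724–736.

Wu, W., Li, M., Wang, K., Huang, H., & Chen, E. (2018). Speed scaling problems with memory/cache consideration. *Journal of Scheduling*, *21*, 633–646.

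Yao, F., Demers, A., & Shenker, S. (1995). A scheduling model for reduced CPU energy. In *Proceedings of the 36th IEEE symposium on foundations of computer science* (pp. 374–382).
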